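# Bounding the Depth of Bad Maximal Regions in the Population Likelihood of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm for Gaussian mixtures can stop at a poor local optimum, so it is normally restarted many times. Zhang, Dai and Tung proposed to abandon a run once it is enclosed in a *maximal region* that contains no good solution. We ask how early a region of any shape can permit this. Suppose that the data follow a mixture of $m\le k$ Gaussians, and that $k\ge2$ components are fitted with free weights, means and covariances. We prove that every configuration is joined to the true distribution by a path on which the population log likelihood drops by at most $C\ln k$. The constant is absolute, and nothing is assumed about dimension, separation, covariances or weights. Hence a maximal region that excludes the truth exists only when the run has at most $C\ln k$ per point left to gain. For a configuration at Kullback–Leibler divergence $\Gamma$ from the truth, the drop is also at most $C(m/k)\ln(k+\Gamma)$. Examples show that the first bound is sharp up to the factor $\ln k$, and that no bound in terms of $k$ holds when $m=k+1$.

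## 1. Introduction

The EM algorithm (Dempster et al., 1977) is the usual way to fit a Gaussian mixture. Its local optimums can be arbitrarily poor, and most of the work in a multiple restart scheme goes into runs that are later discarded.

Zhang et al. (2008) observed that such runs can be recognized before they finish. EM cannot leave a region whose boundary has lower likelihood than the current configuration, and they call such a region maximal. If it contains nothing better than an earlier result, the run may be stopped. With $n$ points and $k$ components, the bound stated for their regions exceeds the current log likelihood by at most $n/(6k)$. Their test therefore applies only near the end of the climb.

One might hope that a better choice of region would apply much earlier. A local optimum can be arbitrarily worse than the global one, so it might also be surrounded by an arbitrarily deep valley, especially in high dimension or with badly conditioned covariances.

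In this paper, we prove that this never happens in the population likelihood of a correctly specified model. Every configuration can reach the truth after losing at most $C\ln k$ per point. Since the path crosses the boundary of every region that excludes the truth, it limits all such regions at once. The limit carries over to large samples, for a fixed distribution and a compact set of configurations. Conversely, a constant loss can be necessary for every $k\ge2$ and in every dimension. We do not close the remaining factor $\ln k$.

The path moves pieces of the data between components. Its cost is independent of dimension because a Gaussian that fits one sizeable piece of a true component can be cheaply adjusted to fit all the others almost as well. The main difficulty is that an extremely small piece may carry an extremely large likelihood gain. We show that such a piece can be enlarged, so it cannot occur at the highest point of a deep region.

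Section 2 gives the model and earlier work. Section 3 proves the main bound, and Section 4 treats models with spare components. Section 5 derives the limit on early termination. The examples are in Section 6, and Section 7 concludes.

## 2. Model and Related Works

### 2.1. Gaussian Mixture Model

The data distribution on $\mathbb R^d$ is $P=\sum_{j=1}^m\pi_jP_j$, where the $P_j$ are Gaussians, called *sources*. A configuration $\Theta$ consists of $k\ge2$ Gaussians $Q_l$ with positive weights $w_l$ that sum to one. All covariances are nonsingular, and distributions are identified with their densities. Put

$$q_\Theta=\sum_lw_lQ_l,\qquad \ell(\Theta)=\mathbb E_P\ln q_\Theta,\qquad \Gamma(\Theta)=\mathrm{KL}(P\|q_\Theta).$$

We call $\Gamma(\Theta)$ the *gap*, and call $\Theta$ *true* if $q_\Theta=P$. The *depth* of $\Theta$ is the infimum of all $h$ such that some continuous path from $\Theta$ to a true configuration has $\ell\ge\ell(\Theta)-h$ throughout.

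The letter $C$ denotes absolute constants. We write $\mathbb E_j$ for expectation under $P_j$, and $\mathbb E[f;E]$ for $\mathbb E[f\mathbf 1_E]$.

### 2.2. EM Algorithm and Maximal Regions

An *assignment* $\Phi$ gives a point $x$ from source $j$ the label $l\in\{1,\dots,k\}$ with probability $\tau_{jl}(x)$. Let $\tau_l(x)$ be the resulting probability of label $l$ given $x$ alone. Then

$$L(\Theta,\Phi)=\mathbb E_P\sum_l\tau_l\ln\frac{w_lQ_l}{\tau_l}\le\ell(\Theta),$$

with equality at the posterior assignment $\Psi(\Theta)$, where $\tau_{jl}=w_lQ_l/q_\Theta$. EM maximizes $L$ alternately in its two arguments (Neal & Hinton, 1998).

A closed region $R$ is *maximal* for $\Theta^t\in R$ if $\ell<\ell(\Theta^t)$ on its boundary. It is *bad* if it contains no true configuration. When $m\le k$, any region which shows that a run is strictly inferior to another configuration is bad.

For fixed $\Phi$, the function $L$ is concave in the weights and the natural parameters $(\Sigma_l^{-1},\Sigma_l^{-1}\mu_l)$. Consecutive EM iterates are therefore joined by a path on which $\ell$ never falls below its starting value, so EM stays in a maximal region. This is the trapping property of Zhang et al. (2008, Theorem 1). We use none of their other theorems.

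### 2.3. Studies of Local Optimums

Srebro (2007) asked whether a correctly specified population likelihood has bad local maxima. Jin et al. (2016) found arbitrarily bad ones when only the means are fitted. The closest work to ours is that of Chen et al. (2020), who describe the structure of all local optimums for separated mixtures with equal weights and a known spherical covariance. Balanov and Bendory (2026) prove that free weights remove all bad local maxima on the line, if the variance is common and known. Zhou et al. (2025) prove global convergence of over-parameterized gradient EM for separated mixtures. These results do not bound the depth when covariances are free.

The notion of depth comes from simulated annealing (Hajek, 1988). Freeman and Bruna (2017) bound the analogous barriers in wide neural networks by freeing redundant units, an idea that also underlies Section 4.

*Table 1: Main notations*

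| Notation | Description |
|---|---|
| $P_j,\ \pi_j,\ m$ | sources, their weights and their number |
| $Q_l,\ w_l,\ k$ | fitted components, their weights and their number |
| $\ell,\ \Gamma$ | population log likelihood and gap |
| $M_A,\ D$ | moment matrix and its divergence (Section 3.1) |
| $F,\ J$ | best score and mutual information of an assignment (Section 3.2) |

## 3. Shallow Trapping Property

This section proves our main result.

**Theorem 1** *If $m\le k$, every configuration has depth at most $C\ln k$.*

### 3.1. Perturbing a Gaussian

We use augmented matrices, as in Hosseini and Sra (2015). Let $\tilde x=(1,x)$. For a distribution $A$ with a density and finite second moments, put $M_A=\mathbb E_A\tilde x\tilde x^T$. For positive definite matrices $M,M'$ of order $d+1$, define

$$g_M(x)=-\tfrac12\left(\ln\det M+\tilde x^TM^{-1}\tilde x-1+d\ln2\pi\right),\qquad D(M,M')=\tfrac12\sum_i\psi(r_i),$$

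where $\psi(r)=r-1-\ln r$ and the $r_i$ are the eigenvalues of $MM'^{-1}$. Inside $D$, a distribution stands for its moment matrix. For Gaussians $Q,Q'$ we have $\ln Q=g_{M_Q}$, and

$$\mathbb E_A(g_{M_A}-g_M)=D(A,M),\qquad \mathbb E_A\ln(Q/Q')=D(A,Q')-D(A,Q).\tag{1}$$

Gaussians maximize entropy for given moments, so $D(A,Q)\le\mathrm{KL}(A\|Q)$. In particular, $A\le Q/a$ implies $D(A,Q)\le\ln(1/a)$. Integrating $\psi'$ gives

$$(r-1)^2\le2\max(1,r)\,\psi(r),\qquad \psi(r)\le(r-1)^2\ \text{ for } r\ge\tfrac12.\tag{2}$$

We need two facts about a polynomial $f$ of degree at most two under a Gaussian measure.

**(F1)** If $f\ne0$, then $\Pr(|f|\le\varepsilon\|f\|_2)\le C\sqrt\varepsilon$ for all $\varepsilon>0$ (Carbery & Wright, 2001, Theorem 8).

**(F2)** $\Pr(f\ge\mathbb Ef)\ge1/60$.

For (F2), write $X=f-\mathbb Ef$ as a sum of independent terms $a(z^2-1)+bz$, with $z$ standard normal. Each has variance $2a^2+b^2$ and fourth cumulant $48a^4+48a^2b^2$, so $\mathbb EX^4\le15\|X\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|X\|_2/\sqrt{15}$, while $\mathbb E|X|=2\mathbb EX_+\le2\|X\|_2\Pr(X>0)^{1/2}$.

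**Lemma 1** *Let $B,Q$ be Gaussians, $b>0$ and $D(A,B)\le b$. There are Gaussians $Q^+,Q^-$ with $D(Q,Q^\pm)\le b$ and*
$$D(B,Q^+)\le D(A,Q)\le D(B,Q^-).$$

**Proof:** By affine invariance, assume $M_B=I$. Write $M=M_Q$ and $M_t=(1-t)M+tI$. For every real $t$ with $M_t\succ0$, this is the moment matrix of a Gaussian $Q_t$. Expanding $D$ gives

$$(1-t)D(Q,Q_t)+tD(B,Q_t)=\tfrac12\left[\ln\det M_t-(1-t)\ln\det M\right].$$

Since $(1-t)I+tM^{-1}=M^{-1}M_t$, the quantity $(1-t)D(A,B)+tD(A,Q)$ equals the same expression plus $D(M_A,MM_t^{-1})\ge0$. Therefore

$$t\,[D(B,Q_t)-D(A,Q)]\le(1-t)\,[D(A,B)-D(Q,Q_t)].\tag{3}$$

If $D(Q,B)\le b$, take $Q^+=B$. Otherwise choose $t\in(0,1)$ with $D(Q,Q_t)=b$, and take $Q^+=Q_t$ by (3).

Suppose $Q\ne B$. As $t$ decreases from zero, $M_t$ becomes singular or unbounded, so $D(Q,Q_t)$ reaches $b$. At that point (3) shows that $Q^-=Q_t$ works. If $Q=B$, any Gaussian with $D(Q,Q^-)=b$ works. □

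The two expansions above are variational descriptions of the log-determinant $\alpha$-divergence (see Chebbi & Moakher, 2012; Nielsen & Boltz, 2011), and we claim no novelty for them. The next lemma allows a non-Gaussian target.

**Lemma 2** *Let $N,Q$ be Gaussians and $b>0$. There is a Gaussian $Q'$ with $D(Q,Q')\le20b$ such that*
$$\mathbb E_B\ln(Q'/N)\ge\mathbb E_A\ln(Q/N)-10b$$
*for all distributions $A,B$ with $D(A,N)\le b$ and $D(B,N)\le b$.*

**Proof:** Assume $M_N=I$. For $0<t\le1/2$, define $M$, $M_t$ and $Q_t$ as above, and put $u=D(Q,Q_t)$. Inequality (3), with $N$ in place of $B$, gives

$$t\,\mathbb E_N\ln(N/Q_t)\le t\,\mathbb E_A\ln(N/Q)+b-(1-t)u.\tag{4}$$

Let $H=t(M_t^{-1}-I)=(1-t)(I-MM_t^{-1})$. Its eigenvalues $h_i$ are less than one. Those of $MM_t^{-1}$ are at most $1/(1-t)$, so (2) gives $\sum h_i^2\le4(1-t)u$. Next,

$$0\le2D\big(M_B,(I-H/4)^{-1}\big)=2D(B,N)-\tfrac14\mathrm{tr}\,H(M_B-I)+\sum_i\psi(1-h_i/4).$$

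By (2), the last sum is at most $(1-t)u/4$. Hence

$$t\,(\mathbb E_B-\mathbb E_N)\ln(N/Q_t)=\tfrac12\mathrm{tr}\,H(M_B-I)\le4b+(1-t)u/2.$$

Adding (4), we obtain

$$t\,[\mathbb E_B\ln(N/Q_t)-\mathbb E_A\ln(N/Q)]\le5b-(1-t)u/2.$$

If $u=20b$ for some $t\le1/2$, take $Q'=Q_t$, for which the right side is nonpositive. Otherwise take $Q'=Q_{1/2}$. □

We now show that an advantage held on a small set can be magnified.

**Lemma 3** *Let $N,Q_1,Q_2$ be Gaussians and $0<a\le1/120$. There are Gaussians $Q_1',Q_2'$ with $D(Q_i,Q_i')\le\ln(1/a)$ such that, whenever $N(E)\le a$,*
$$\mathbb E_N[\ln(Q_1/Q_2);E]\le120\,a\ \mathbb E_N\big(\ln(Q_1'/Q_2')\big)_+.$$

**Proof:** Let $f=\ln(Q_1/Q_2)$. We may assume $Q_1\ne Q_2$, so that $f$ has no atoms and is positive somewhere. The left side is largest for $E=\{f>y\}$, where $y\ge0$ is minimal subject to $N(f>y)\le a$. Fix this $E$, and put $v=\mathbb E_N[f\mid E]>0$.

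For $\theta\ge0$, let $Z=\mathbb E_Ne^{\theta(f-y)}$ and $B=e^{\theta(f-y)}N/Z$. This tilted distribution is Gaussian as long as $Z$ is finite. As $\theta$ approaches the end of that range, $Z\to\infty$, and $B(E^c)\le1/Z$. We can therefore choose $\theta$ with $B(E)=a$.

Let $A$ be $B$ conditioned on $E$. Then $D(A,B)\le\ln(1/a)$. Also $\mathbb E_Af\ge v$, because the tilt increases with $f$. Take $Q_1'=Q_1^+$ and $Q_2'=Q_2^-$ from Lemma 1, and let $f'=\ln(Q_1'/Q_2')$. By (1), $\mathbb E_Bf'\ge\mathbb E_Af\ge v$. By (F2),

$$B(\{f'\ge v\}\setminus E)\ge1/60-a\ge1/120.$$

We have $N\ge ZB$ outside $E$ and $N\le ZB$ on $E$. Thus $N(f'\ge v)\ge Z/120$ and $N(E)\le Za$. It follows that $\mathbb E_Nf'_+\ge vN(E)/(120a)$. □

### 3.2. Paths of Assignments

The *weight* of a label is its probability under the assignment. Its *fit* is the Gaussian with the mean and covariance of the points that receive the label.

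The *piece* $(j,l)$ is the part of source $j$ that receives label $l$. It has *size* $a_{jl}=\mathbb E_j\tau_{jl}$ and *mass* $\pi_ja_{jl}$. If it is nonempty, it has distribution $A_{jl}=\tau_{jl}P_j/a_{jl}$, and its *value* under a Gaussian $Q$ is

$$\mathbb E_{A_{jl}}\ln(Q/P_j)\le D(A_{jl},P_j)\le\ln(1/a_{jl}).\tag{5}$$

Given matrices $M_l\succ0$, the *score* of $\Phi$ is $\mathbb E_P\sum_l\tau_lg_{M_l}$, which is linear in $\Phi$. When the matrices come from Gaussians, the score is $\sum_j\pi_j\mathbb E_j\ln P_j$ plus the sum of mass times value over all pieces.

Let $F(\Phi)$ be the largest score. By (1), it is attained at the fits. Replacing the fit $Q_l$ of a label of weight $w$ by $M$ lowers the score by $wD(Q_l,M)$. Finally, let $J(\Phi)\in[0,\ln k]$ be the mutual information between a point and its label. Then

$$\sup_\Theta L(\Theta,\Phi)=F(\Phi)-J(\Phi).\tag{6}$$

All paths of assignments below consist of finitely many line segments.

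**Lemma 4** *Let $(\Phi_u)_{0\le u\le1}$ be a path on which $F-J>\lambda$. If $L(\Theta,\Phi_0)>\lambda$ and $L(\Theta',\Phi_1)>\lambda$, then $\Theta$ and $\Theta'$ are joined by a path on which $\ell>\lambda$.*

**Proof:** By (6), the relatively open sets $\{u:L(\Theta'',\Phi_u)>\lambda\}$ cover $[0,1]$ as $\Theta''$ varies. So there is a finite chain of configurations from $\Theta$ to $\Theta'$ in which consecutive members have $L>\lambda$ at a common $\Phi_u$. Join them using the concavity of $L(\cdot,\Phi_u)$, and recall that $\ell\ge L$. □

**Lemma 5** *Let $U$ be a set of $m$ labels with total weight $W$ under $\Phi$, and let $b>0$. Suppose that their nonempty pieces have size at least $e^{-b}$. There is a path from $\Phi$ that only moves pieces within $U$ and has $F\ge F(\Phi)-31bW$ throughout. At its end, the score still satisfies this bound when the labels of $U$ use $P_1,\dots,P_m$ in some order and the other labels use their fits.*

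**Proof:** Pieces keep their identity when moved. The path has two stages, and the first follows the serial dictatorship rule from matching theory.

For $j=1,\dots,m$, refit all labels and let source $j$ claim an unclaimed label of $U$. If no such label holds a piece of $j$, the choice is arbitrary. Otherwise it claims the label $l$ whose piece of $j$ has the highest value. Replace $Q_l$ by the Gaussian $Q'$ of Lemma 2, with $N=P_j$. Then move to $l$ all pieces of $j$ held by unclaimed labels of $U$.

The replacement costs at most $20b$ times the current weight of $l$. This weight is at most its initial weight, since unclaimed labels only lose pieces. By Lemma 2 and the choice of $l$, each moved piece loses at most $10b$ in value. Each label is claimed once and each piece moves at most once, so this stage costs at most $30bW$.

Rename the label claimed by source $j$ as $j$. It now holds only pieces of sources $j,\dots,m$. Refit once more. For $j=m,\dots,1$, replace the Gaussian of label $j$ by $P_j$, and move to it all other pieces of source $j$ within $U$. When its turn comes, label $j$ holds no other source. Thus the value of each piece changes just once, from at most $b$ by (5) to zero. This stage costs at most $bW$.

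The score is linear on each segment and never exceeds $F$, so the bound holds along the whole path. □

### 3.3. Removing Small Pieces

To apply Lemma 5 with $b=O(\ln k)$, we must dispose of the very small pieces.

A *partition* is an assignment that gives $x$ a label $z(x)$, whatever its source. Let $E_l$ be its cells and $Q_l$ their fits, ignoring null cells. We call it *$\beta$-stable* if, for all $0\le s\le\beta$ and all $M_l\succ0$ with $D(Q_l,M_l)\le s$,

$$\mathbb E_P\big[\max_lg_{M_l}-g_{M_z}\big]\le s.\tag{7}$$

The integrand is nonnegative, so (7) also holds with $\pi_j\mathbb E_j[\,\cdot\,;T]$ in place of $\mathbb E_P$, for any set $T$.

**Lemma 6** *There is an absolute constant $c_0$ with the following property. If a partition is $(c_0\ln k)$-stable and $P_j(E_o)\ge1/k$ for a label $o$, then*
$$\pi_j\mathbb E_j[\ln(Q_z/Q_o);E]\le1/k\quad\text{whenever } P_j(E)\le k^{-c_0}.$$

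**Proof:** Take $c_0\ge360$. Write $\pi=\pi_j$, $\mathbb E=\mathbb E_j$, $\Delta=\ln(Q_z/Q_o)$ and $G=\pi\mathbb E\Delta$. By (7) with $s=0$, we have $\Delta\ge0$ almost everywhere.

*Step 1.* Let $1\le b\le c_0\ln k$, and let $Q_l'$ be Gaussians with $D(Q_l,Q_l')\le b$. We claim that

$$\pi\,\mathbb E\max_l\ln(Q_l'/Q_o')\le13b(G+1).\tag{8}$$

We apply stability in the opposite direction. Put $\varepsilon=1/(12b)$ and

$$(M_l'')^{-1}=(1+\varepsilon)M_{Q_l}^{-1}-\varepsilon M_{Q_l'}^{-1}.$$

By (2), the eigenvalues $r_i$ of $M_{Q_l}M_{Q_l'}^{-1}$ are at most $4b+2\le6b$. Those of $M_{Q_l}(M_l'')^{-1}$ are $r_i''=1-\varepsilon(r_i-1)\ge1/2$. So $M_l''\succ0$, and (2) gives $\psi(r_i'')\le\varepsilon\psi(r_i)$. Hence $D(Q_l,M_l'')\le\varepsilon b$.

Let $V_l=\ln(Q_l'/Q_l)$. The terms that depend on $x$ cancel in

$$g_{M_l''}-\ln Q_l+\varepsilon V_l=-\tfrac12\sum_i[\psi(r_i'')+\varepsilon\psi(r_i)]\in[-2\varepsilon b,0].$$

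Thus $g_{M_o''}-g_{M_z''}\ge-\Delta+\varepsilon(V_z-V_o)-2\varepsilon b$. Applying (7) with $s=\varepsilon b$ yields $\pi\mathbb E(V_z-V_o)\le12bG+3b$. Finally,

$$\max_l\ln(Q_l'/Q_o')=\max_l\ln(Q_l'/Q_z')+\Delta+V_z-V_o.$$

Applying (7) with $s=b$ to the first term proves (8).

*Step 2.* Let $k^{-c_0}\le a\le1/120$ and $P_j(E)\le a$. For each $l\ne o$, apply Lemma 3 to $P_j,Q_l,Q_o$ and the set $E\cap E_l$. Then (8) gives

$$\pi\mathbb E[\Delta;E]\le1560\,k\,a\ln(1/a)\,(G+1).\tag{9}$$

It remains to bound $G$ by a polynomial in $k$.

*Step 3.* For $a=k^{-17}$, the coefficient of $G+1$ in (9) is at most $1/2$. Hence

$$G\le1+2\pi\mathbb E[\Delta;E^c]\quad\text{whenever } P_j(E)\le k^{-17}.\tag{10}$$

If $P_j(E_o^c)\le k^{-17}$, this gives $G\le1$. Otherwise some cell $E_i$ with $i\ne o$ has $P_j(E_i)\ge\theta:=k^{-18}$.

Put $b=\ln(1/\theta)$, $\delta=30b/(\pi\theta)$ and $Y_l=\ln(Q_l/P_j)$. Suppose that $S$ and $T$ have $P_j$-measure at least $\theta$, and that $T$ is disjoint from $E_l$. Replace $Q_l$ alone by the Gaussian $Q'$ of Lemma 2, with $N=P_j$. Stability gives $\mathbb E[\ln(Q'/Q_z)\mid T]\le20b/(\pi\theta)$. Together with Lemma 2, this shows that

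$$\mathbb E[Y_l\mid S]\le\mathbb E[Y_z\mid T]+\delta.\tag{11}$$

Divide $E_o$ into sets $T_1,T_2,T_3$ of equal $P_j$-measure, in increasing order of $Y_o$. Let $y=\mathbb E[Y_o\mid T_1]$. Two applications of (11) give

$$\mathbb E[Y_o\mid T_3]\le\mathbb E[Y_i\mid E_i]+\delta\le y+2\delta.$$

So $|Y_o-y|\le2\delta$ on $T_2$, which has measure at least $1/(3k)$. By (F1), $\|Y_o-y\|_2\le Ck^2\delta$.

For $l\ne o$, inequality (11) with $T=T_1$ shows that $P_j(Y_l>y+\delta)<\theta$. The union $E$ of these events has measure at most $k^{-17}$, and outside it $\Delta\le\delta+|Y_o-y|$. Now (10) gives $G\le Ck^{20}\ln k$, where $C$ does not depend on $c_0$.

Inserting this bound in (9) with $a=k^{-c_0}$ proves the lemma, once $c_0$ is large enough. □

**Proof for Theorem 1**

Split a source into identical copies if necessary, so that $m=k$. Let $\Phi_0=\Psi(\Theta)$ and $\beta=c_0\ln k$. By (6), $F(\Phi_0)\ge\ell(\Theta)$. Call an assignment *reachable* if it is joined to $\Phi_0$ by a path on which $F>F(\Phi_0)-\beta-1$.

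We first show that $F$ has a maximum over the reachable assignments. It depends only on the matrices $S_l=\mathbb E_P[\tau_l\tilde x\tilde x^T]$. Indeed, if $\omega_l$ is the weight of label $l$, which is the corner entry of $S_l$, then

$$F=-\tfrac12\sum_l\omega_l\ln\det(S_l/\omega_l)-\tfrac d2\ln(2\pi e).$$

The possible tuples $(S_l)$ form a compact convex set, by weak-* compactness of the functions $\tau_{jl}$. The points with label $l$ have density at most $P/\omega_l$. This bounds their entropy from below and their moments from above, so $|\ln\det(S_l/\omega_l)|=O(1+\ln(1/\omega_l))$ for fixed $P$. Hence $F$ is continuous on this set, even where a weight vanishes.

Take a maximizing sequence of reachable assignments whose tuples converge to that of some $\Phi^*$. On the segment from a late member of the sequence to $\Phi^*$, the value of $F$ is close to the supremum. So $\Phi^*$ is reachable and attains the maximum.

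Giving each point to a fit with the largest density does not lower the score. We may therefore assume that $\Phi^*$ is a partition.

This partition is $\beta$-stable. Given $M_l$ as in (7), the score of $\Phi^*$ is at least $F(\Phi^*)-s$. The score does not decrease on the segment to a partition $\Phi'$ that selects a largest $g_{M_l}$ at each point. Thus $\Phi'$ is reachable, and

$$\mathbb E_P\max_lg_{M_l}\le F(\Phi')\le F(\Phi^*)\le\mathbb E_Pg_{M_z}+s.$$

For each source $j$, choose a label $o$ with $P_j(E_o)\ge1/k$. Merge all pieces of $j$ of size below $k^{-c_0-1}$ into the piece $(j,o)$. By Lemma 6, these moves together lower the score by at most one. Now apply Lemma 5 to all $k$ labels, with $b=(c_0+1)\ln k$. Its path ends with each source holding its own label.

On the whole path from $\Phi_0$ we have $F-J>\ell(\Theta)-C\ln k$. At its end, the corresponding true configuration has $L=\mathbb E_P\ln P\ge\ell(\Theta)$. Lemma 4 completes the proof. □

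## 4. Spare Components

When $k$ is much larger than $m$, it suffices to rearrange the lightest labels. The resulting bound depends logarithmically on the gap.

**Theorem 2** *If $m\le k$, a configuration with gap $\Gamma$ has depth at most $C(m/k)\ln(k+\Gamma)$.*

**Proof:** Let $Q_l$ be the fits of $\Phi_0=\Psi(\Theta)$, and put $Y_{jl}=\ln(Q_l/P_j)$. We have $F(\Phi_0)\ge\ell(\Theta)$ and $\mathbb E_P\ln P\ge\sum_j\pi_j\mathbb E_j\ln P_j-\ln k$. Therefore

$$\sum_{j,l}\pi_j\mathbb E_j[\tau_lY_{jl}]\ge-\Gamma-\ln k.$$

Since $\mathbb E_j(Y_{jl})_+\le\mathbb E_je^{Y_{jl}}=1$, it follows that $\sum_{j,l}\pi_j\mathbb E_j[\tau_l|Y_{jl}|]\le3(k+\Gamma)$.

For each $j$, choose a label $o(j)$ whose piece has size at least $1/k$. Let $\nu_j$ be the norm of $Y_{j,o(j)}$ in $L^2(P_j)$. By (F1), $|Y_{j,o(j)}|\ge\nu_j/(Ck^2)$ outside a set of $P_j$-measure $1/(2k)$. Hence $\sum_j\pi_j\nu_j\le Ck^3(k+\Gamma)$.

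Merge each piece $(j,l)$ of size $a<\theta$ into $(j,o(j))$. By (5) and the Cauchy–Schwarz inequality, one such move costs at most

$$\pi_j\big(a\ln(1/a)+\sqrt a\,\nu_j\big)\le\pi_j\sqrt\theta\,(1+\nu_j).$$

Take $\theta=(k+\Gamma)^{-c}$ for a large absolute constant $c$. Then the total cost and the total mass moved are both at most $1/k$.

Apply Lemma 5 to the $m$ lightest labels, with $W\le m/k$ and $b=\ln(1/\theta)$. Anywhere on the resulting path, the label $Z'$ of a point differs from its original label $Z$ with probability at most $2m/k$. By Fano's inequality, $J$ increases by at most $H(Z'\mid Z)\le(2m/k)\ln(ek^2)$.

Lemma 4 now leads, within the claimed loss, to a configuration that has $P_1,\dots,P_m$ among its components. Move its weights linearly towards the true weights on these components. By concavity, $\ell$ does not fall below its starting value. Stop just short of the end, so that these components contribute at least $(1-\eta)P$ to the density. Move all other components onto $P_1$, and redistribute the remaining weight $\eta$ to obtain a true configuration. These last moves keep $\ell\ge\mathbb E_P\ln P+\ln(1-\eta)$, and $\eta$ is arbitrarily small. □

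## 5. Limit on Early Termination

Let $h(\Gamma)=C\min\{\ln k,\ (m/k)\ln(k+\Gamma)\}$ be the bound given by Theorems 1 and 2.

**Theorem 3** *Let $m\le k$.*

*(a) If a bad region $R$ is maximal for $\Theta^t$, then $\sup_R\ell\le\ell(\Theta^t)+h(\Gamma(\Theta^t))$.*

*(b) Fix $P$ and a compact set $K$ of configurations, and put $h=h(\max_K\Gamma)$. Let $L_n$ be the log likelihood of $n$ independent points from $P$. Almost surely, the following holds for all large $n$. If a bad region $R$ is maximal for $\Theta^t$ with respect to $L_n$, then $L_n\le L_n(\Theta^t)+2nh$ on $R\cap K$.*

**Proof:** For (a), take $\Theta\in R$ with $\ell(\Theta)\ge\ell(\Theta^t)$, so that $\Gamma(\Theta)\le\Gamma(\Theta^t)$. Every path from $\Theta$ to a true configuration meets the boundary of $R$, where $\ell<\ell(\Theta^t)$. So $\ell(\Theta)-\ell(\Theta^t)$ is at most the depth of $\Theta$.

For (b), cover $K$ by finitely many small closed balls centered in $K$, and attach to each center a nearly optimal path to the truth. We obtain a compact set $K'$ within which every point of $K$ reaches the truth with loss at most $3h/2$. On $K'$, the function $|\ln q_\Theta(x)|$ is bounded by a multiple of $1+|x|^2$. The uniform law of large numbers gives $|L_n/n-\ell|\le h/4$ on $K'$ for all large $n$. The crossing argument then applies to $L_n$. □

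All later iterates lie in $R$, so a bad maximal region is available only when at most $h$ per point remains to be gained, or $2h$ for iterates in $K$ in the sample case. No choice of shape can therefore enlarge the allowance $1/(6k)$ of Zhang et al. by more than a factor

$$O\big(\min\{k\ln k,\ m\ln(k+\Gamma)\}\big).$$

This limits the remaining likelihood. It does not bound the remaining number of iterations.

## 6. Examples

### 6.1. Constant Depth for Every $k$

**Theorem 4** *There is an absolute constant $c_1>0$ with the following property. For all $k\ge2$, $d\ge1$ and $A>0$, there are a mixture $P$ of $k$ Gaussians, a closed region $R$ and $\Theta\in R$ such that $\Gamma\ge A$ on $R$ and $\ell(\Theta)\ge c_1+\sup_{\partial R}\ell$.*

In particular, $\Theta$ has depth at least $c_1$, and $R$ is already maximal for configurations that lie $c_1/2$ below $\Theta$.

**Proof:** *Two components on the line.* Let $\varphi=\mathcal N(0,1)$ and $P^{(2)}=(1-p)\varphi+p\,\mathcal N(0,\varepsilon^2)$. Consider

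$$q=(1-pc)\,\mathcal N(pa_1,1+2pa_2)+pc\,\mathcal N(\mu,s),$$

where $c>0$ and $(\mu,s)$ lies in $\Omega=\{\mu>0,\ 0<s<1,\ v>0\}$, with $v=\mu^2+s-1$. The derivative of $\ln(q/\varphi)$ in $p$ at zero is

$$f=a_1x+a_2(x^2-1)+c\,(\mathcal N(\mu,s)/\varphi-1).$$

Since $s<1$, the first three derivatives in $p$ are $O(1+x^2)$ for small $p$, uniformly on compact parameter sets. As $p,\varepsilon\to0$, we therefore have, uniformly on such sets,

$$p^{-2}\,\mathbb E_{P^{(2)}}\ln(q/\varphi)\longrightarrow\Lambda=f(0)-\tfrac12\mathbb E_\varphi f^2.$$

Projecting $f$ onto $x$ and $x^2-1$ in $L^2(\varphi)$ gives

$$\Lambda=\tfrac14-\tfrac12(a_1+c\mu)^2-\big(a_2+\tfrac{cv+1}2\big)^2+c\alpha-\tfrac12c^2V,$$

$$\alpha=\frac{e^{-\mu^2/(2s)}}{\sqrt s}-1+\frac v2,\qquad V=\frac{e^{\mu^2/(2-s)}}{\sqrt{s(2-s)}}-1-\mu^2-\frac{v^2}2.$$

Here $V>0$ is the squared norm of the part of $\mathcal N(\mu,s)/\varphi$ orthogonal to all quadratics. Let $\rho=\alpha_+^2/V$. At $(\mu,s)=(2,1/2)$ we have $\alpha>0.75$ and $V<5.5$, so $\rho>0.1$. We examine each way of leaving $\Omega$.

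1. If $v=0$ and $0<s<1$, then $\alpha=e^{-\psi(1/s)/2}-1<0$.
2. If $s\to0$ or $\mu\to\infty$, then $\rho\to0$, because $\alpha\le\mu^2/2$ and $V\ge(2s)^{-1/2}e^{\mu^2/2}-1-\mu^2-\mu^4/2$.
3. Let $s=1$ and $u=\mu^2>0$. Differentiating twice shows that $(3+y)e^{-y}\le3-2y+y^2/2$ for $y\ge0$. This gives $\alpha\le u^2/(8(1+u/6))$. Also $V\ge u^3(1+u/4)/6$ and $(1+u/6)^2(1+u/4)\ge5u/4$. Hence $\rho\le0.075$.
4. If $(\mu,s)\to(0,1)$, write $1-s=\zeta\mu^2$ with $0<\zeta<1$. Then $\alpha=(1-6\zeta+3\zeta^2)\mu^4/8+O(\mu^6)$. Projection onto $x^3-3x$ gives $V\ge(1-3\zeta)^2\mu^6/6$. For small $\mu$, we thus have $\alpha<0$ when $\zeta\ge1/4$, and $\rho=O(\mu^2)$ otherwise.

It follows that $\{\rho\ge0.08\}$ is compact in $\Omega$. Since $\sup_{c>0}(c\alpha-c^2V/2)=\rho/2$, the set $\{\Lambda\ge0.29\}$ is compact and contains a point with $\Lambda>0.30$.

Fix a small $p$. This set and this point define a compact region $R_2$ and a configuration $\Theta_2$. For all small $\varepsilon$, the value $\ell(\Theta_2)$ exceeds every value on $\partial R_2$ by at least $\gamma=p^2/200$. As $\varepsilon\to0$, the function $\ell$ stays bounded on $R_2$ while $\mathbb E_{P^{(2)}}\ln P^{(2)}\to\infty$. So the gap tends to infinity uniformly on $R_2$.

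*More components.* Fix a small $\varepsilon$. For $k>2$ and $\delta\le\eta\le1/4$, take

$$P=\tfrac12P^{(2)}+\frac1{2(k-2)}\sum_{i=3}^k\mathcal N(i,\delta^2).$$

The region $R$ has two requirements. The first two components, with their weights normalized, must form some $\Theta'\in R_2$. Each component $i\ge3$ must have $|\mu_i-i|\le\eta$ and standard deviation $\sigma_i\le\eta$. For small enough $\eta$ and all $\delta\le\eta$, every density $q$ arising in $R$ satisfies

$$\mathrm{KL}(P\|q)\ge\tfrac12\mathrm{KL}(P^{(2)}\|q_{\Theta'})-\gamma/4.\tag{12}$$

Otherwise take counterexamples with $\eta\to0$ along which $\Theta'$ and the weights converge. The narrow components converge weakly to atoms. By the chain rule, the divergence between the limits is at least $\frac12\mathrm{KL}(P^{(2)}\|q_{\Theta'})$ for the limiting $\Theta'$. This contradicts the joint lower semicontinuity of KL under weak convergence.

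Let $\Theta$ consist of $\Theta_2$ at half weight and the true narrow components. By convexity, $\Gamma(\Theta)\le\frac12\mathrm{KL}(P^{(2)}\|q_{\Theta_2})$. By (12), boundary points with $\Theta'\in\partial R_2$ are worse than $\Theta$ by at least $\gamma/4$.

At any other boundary point, a constraint on some component $i\ge3$ is tight. The fitted density on $[i-\eta/2,i+\eta/2]$ is then bounded independently of $\delta$. Since $P([i-\delta,i+\delta])\ge1/(4k)$, the gap at these points tends to infinity uniformly as $\delta\to0$. We may thus take $c_1=\gamma/4$. By (12), we also have $\Gamma\ge A$ on $R$ if $\varepsilon$ was chosen small enough.

*Higher dimension.* Multiply $P$ and the components of $\Theta$ by a standard Gaussian in the other coordinates, and impose the constraints on the first marginal. Taking a marginal cannot increase KL, and leaves it unchanged at $\Theta$. □

### 6.2. Unbounded Depth with One Extra Source

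**Theorem 5** *For all $k\ge2$ and $A>0$, there are a mixture of $k+1$ Gaussians on the line, a closed region $R$ of $k$-component configurations and $\Theta\in R$ such that*
$$\ell(\Theta)\ge A+\sup_{\partial R}\ell,\qquad \sup\ell\ge A+\sup_R\ell.$$

**Proof:** Take equally weighted sources $\mathcal N(i,\delta^2)$ for $i\le k$ and $\mathcal N(k+1,\delta'^2)$, where $\delta'\le\delta\le\eta\le1/4$. Define $R$ by $|\mu_i-i|\le\eta$ and $\sigma_i\le\eta$ for $i<k$, together with $\sigma_k\ge\eta$.

Put $e_i=\mathbb E_i\ln q$ and $H=-\ln(\delta\sqrt{2\pi e})$. Then $e_i\le H$ for $i<k$. By Jensen's inequality, $e_i$ is also at most the log density at $i$ of the fitted mixture with the variance of source $i$ added to every component.

A normal density is at most $1/\eta$ if its standard deviation, or the distance from its mean, is at least $\eta$. Hence $e_k,e_{k+1}\le\ln(1/\eta)$ on $R$. The same bound holds for $e_i$ if a constraint on component $i<k$ is tight. If $\sigma_k=\eta$, one of the points $k,k+1$ is at distance at least $1/2$ from every mean, and its $e_i$ is at most $\ln(1/\eta)-1/(16\eta^2)$. On $\partial R$, we therefore have

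$$(k+1)\ell\le(k-1)H+2\ln(1/\eta)-\min\{H-\ln(1/\eta),\ 1/(16\eta^2)\}.$$

Let $\Theta$ give equal weights to the first $k-1$ sources and $\mathcal N(k,1)$. Then $(k+1)\ell(\Theta)\ge(k-1)H-\kappa$, where $\kappa$ depends only on $k$. Choosing first $\eta$ and then $\delta$ small proves the first inequality.

Finally, let $\delta'\to0$. The upper bound on $\ell$ over $R$ is unchanged. A configuration that uses the last source as one component and $\mathcal N(0,1)$ for the others has $\ell\to\infty$. □

## 7. Conclusion

In the population likelihood of a correctly specified Gaussian mixture, a trap can be arbitrarily bad, but its depth is at most $C\ln k$ for all dimensions, weights and covariances. This limits every stopping rule based on maximal regions that exclude the truth. A single extra source removes the limit. The largest possible depth lies between an absolute constant and $C\ln k$, and we leave open whether it grows with $k$. The paths are existence results, and we do not claim that they can be found efficiently.

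## References

Balanov, A., & Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 233–248.

Chebbi, Z., & Moakher, M. (2012). Means of Hermitian positive-definite matrices based on the log-determinant $\alpha$-divergence function. *Linear Algebra and its Applications*, 436, 1872–1889.

Chen, Y., Song, D., Xi, X., & Zhang, Y. (2020). Local minima structures in Gaussian mixture models. arXiv:2009.13040.

Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39, 1–38.

Freeman, C. D., & Bruna, J. (2017). Topology and geometry of half-rectified network optimization. *ICLR*.

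Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13, 311–329.

Hosseini, R., & Sra, S. (2015). Matrix manifold optimization for Gaussian mixtures. *NIPS*.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., & Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NIPS*.

Neal, R. M., & Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. *Learning in Graphical Models* (pp. 355–368).

Nielsen, F., & Boltz, S. (2011). The Burbea-Rao and Bhattacharyya centroids. *IEEE Transactions on Information Theory*, 57, 5455–5466.

Srebro, N. (2007). Are there local maxima in the infinite-sample likelihood of Gaussian mixture estimation? *COLT*.

Zhang, Z., Dai, B. T., & Tung, A. K. H. (2008). Estimating local optimums in EM algorithm over Gaussian mixture model. *ICML*.

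Zhou, M., Xu, W., Fazel, M., & Du, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
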